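\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{define}{Definition}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{The Asymptotically Optimal Objective Rate of Three-Operator Splitting with Two Smooth Terms and Constant Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study three-operator splitting (TOS) for convex problems in which the gradient term and the second proximal term are smooth, with constants $L_h$ and $L_f$. For this class, Wang, Fazlyab, Chen and Preciado certify an objective error $R^2/(\theta k)$, where $R$ is the initial distance to a fixed point, and maximize $\theta$ numerically. We determine how far their bound can be improved. With the best constant stepsize and relaxation for the horizon $k$, the worst-case error of both the last and the best iterate is $(1+o(1))(L_h+M)^2R^2/(32Mk)$, where $M=\max\{L_h,2L_f(\log k)/k\}$, uniformly in $L_f$ and $L_h$ as $k\to\infty$. This equals $L_hR^2/(8k)$ to leading order until $L_f/L_h$ reaches $k/(2\log k)$, and becomes $L_fR^2\log k/(16k^2)$ when $L_h=0$. The logarithm comes from a transient whose length we locate sharply. The lower bounds use explicit problems of dimension at most four.
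\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:prob}
\min_{x\in\mathbb{R}^d}F(x)=f(x)+g(x)+h(x),
\end{equation}
in which all three functions are proper, closed and convex, and $\nabla h$ is $L_h$-Lipschitz. The three-operator splitting (TOS) method of Davis and Yin \cite{dy} treats the terms separately, using a stepsize $\alpha$ and a relaxation parameter $\lambda$.

\begin{algorithm}[h]
\caption{Three-Operator Splitting}\label{alg}
Given $z^0\in\mathbb{R}^d$ and $\alpha,\lambda>0$, repeat for $k=0,1,\dots$
\[
\begin{aligned}
x_B^k&=\prox_{\alpha g}(z^k),\\
x_A^k&=\prox_{\alpha f}\big(2x_B^k-z^k-\alpha\nabla h(x_B^k)\big),\\
z^{k+1}&=z^k+\lambda(x_A^k-x_B^k).
\end{aligned}
\]
\end{algorithm}

Suppose that $\nabla f$ is also Lipschitz, with constant $L_f$. Wang, Fazlyab, Chen and Preciado \cite[Thm.~2]{wang} give a matrix inequality whose feasibility implies, for all $k\ge1$ and every fixed point $z^\star$,
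\begin{equation}\label{eq:wang}
\min_{i<k}F(x_B^i)-F^\star\le\frac{\|z^0-z^\star\|^2}{\theta k}.
\end{equation}
They maximize $\theta$ over $(\alpha,\lambda)$ numerically and plot it against $L_f$ and $L_h$. Taking $k=1$, $g=0$ and quadratic $f,h$ shows that any such $\theta$ is at most $2/(L_f+L_h)$. The certificate therefore charges for $L_f$ at every horizon, although $f$ is accessed through its proximal operator. We ask what the optimally tuned method actually guarantees.

\textit{Related Work.}
For smooth $f$, Davis and Yin \cite{dy} prove an $o(1/k)$ rate for the best iterate of TOS on each fixed problem. Ergodic $O(1/k)$ bounds appear in \cite{pg}, and sharp constants for the ergodic primal-dual gap are studied in \cite{ng}. When $f=g=0$, TOS is gradient descent, and the best constant stepsize gives an error asymptotic to $L_hR^2/(8k)$, where $R=\|z^0-z^\star\|$; see \cite{dt,zhang}.

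The closest results concern Douglas--Rachford splitting ($h=0$) with the $L$-smooth function processed first. Davis and Yin \cite{dy2} obtain an $O(1/k)$ last-iterate error and an $O(1/k^2)$ squared residual for $\lambda=1$ and $\alpha L$ below about $1.247$, and ask whether this range can be enlarged. Following a conjecture in \cite{az}, Liu and Hu \cite{lh} prove that the exact worst-case error after $N$ iterations with $\lambda=1$ is $R^2/(4\alpha N)$ if $\alpha L\le2\sqrt2-1$, or if $N\ge2$ and $\alpha L\le15/7$. They also treat an interval of relaxations. These last-iterate results keep $\alpha L$ bounded. Optimal tuning requires control of stepsizes for which $\alpha L$ grows almost linearly with the horizon.

\textit{Our Contribution.}
We solve the tuning problem of \cite{wang} for the true worst case, up to a factor $1+o(1)$ as $k\to\infty$ (Theorem~\ref{thm:main}). The lower bound covers every constant pair $\alpha,\lambda>0$, and explicit parameters depending on $k$ attain it. The main step is a cutoff result (Theorem~\ref{thm:cutoff}). Fix $\lambda$ and $\alpha L_h$ with $\lambda+\alpha L_h/2<2$, and let $\kappa=\alpha L_f$ be large. The worst-case error is asymptotic to $R^2/(4\alpha\lambda k)$ once $\lambda k\ge(1+\varepsilon)\kappa\log\kappa$, and it is larger by a power of $\kappa$ at $\lambda k=(1-\varepsilon)\kappa\log\kappa$. This holds for either order of the proximal steps. In particular, the formula of \cite{lh} remains asymptotically valid up to $\alpha L=(1-\varepsilon)N/\log N$ and fails at $(1+\varepsilon)N/\log N$.

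Section~\ref{sec:pre} fixes notation. Sections~\ref{sec:upper} and~\ref{sec:lower} give upper and lower bounds for given parameters, and Section~\ref{sec:tuning} optimizes the parameters. Section~\ref{sec:num} illustrates the cutoff, and Section~\ref{sec:conc} closes with open questions. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
Norms are Euclidean, logarithms are natural, and $F^\star=\min F$. A convex function $\varphi$ is $L$-smooth if $\nabla\varphi$ is $L$-Lipschitz. In that case its conjugate $\varphi^*$ is $1/L$-strongly convex, and
\begin{equation}\label{eq:coco}
L\ip{\nabla\varphi(x)-\nabla\varphi(y)}{x-y}\ge\|\nabla\varphi(x)-\nabla\varphi(y)\|^2 .
\end{equation}
We allow $L_h=0$. Then $\nabla h$ is constant, and terms with $L_h$ in a denominator are omitted.

\begin{define}\textbf{(Orders)}
In the \emph{standard order}, which is that of \cite{wang}, $f$ is $L_f$-smooth, $\kappa=\alpha L_f>0$, and the output is $\hat x^k=x_B^k$. In the \emph{swapped order}, which is that of \cite{lh}, $g$ is $L_g$-smooth, $\kappa=\alpha L_g>0$, and $\hat x^k=x_A^k$. The other proximal term may be nonsmooth.
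\end{define}

\begin{define}\textbf{(Worst-case errors)}
For a given order, smoothness constants and parameters, let
\[
\cE_k=\sup\frac{F(\hat x^k)-F^\star}{\|z^0-z^\star\|^2},\quad
\cB_k=\sup\min_{i\le k}\frac{F(\hat x^i)-F^\star}{\|z^0-z^\star\|^2}.
\]
The suprema run over all dimensions, admissible functions, fixed points $z^\star$ and initial states $z^0\ne z^\star$.
\end{define}

Clearly $\cB_k\le\cE_k$. Throughout, we write
\[
\beta=\alpha L_h,\qquad\delta=2-\lambda-\beta/2,\qquad t=\lambda k .
\]
The condition $\delta>0$ is the usual sufficient condition for convergence \cite{dy,at}.

\subsection{Normalized Form of TOS}
A fixed point supplies subgradients of $f,g,h$ at a minimizer $x^\star$ that sum to zero. Subtract the corresponding affine minorants from the three functions and move $x^\star$ to the origin. Then replace each function $\varphi$ by $\alpha R^{-2}\varphi(R\,\cdot)$. TOS with stepsize one on the new problem has states $(z^k-z^\star)/R$.

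In this \emph{normalized form}, $f,g,h$ are nonnegative and vanish at $0$, the smoothness constants are $\kappa$ and $\beta$, $z^\star=0$, and $\|z^0\|=1$. The ratio defining $\cE_k$ becomes $F(\hat x^k)/\alpha$. With $x=x_B$ and $w=x_A$, a step $z\mapsto z-\lambda r$ is characterized by
\begin{equation}\label{eq:step}
\begin{gathered}
z=x+b,\qquad r=x-w=a+b+c,\\
a\in\partial f(w),\quad b\in\partial g(x),\quad c=\nabla h(x).
\end{gathered}
\end{equation}
Define $\Lambda=f(w)+g(x)+h(x)+\ip{a}{r}$. The three subgradient inequalities and the quadratic upper bound for smooth functions give, in both orders,
\begin{align}
F(u)&\ge\Lambda+\ip{r}{u-x}\quad\text{for all }u,\label{eq:minor}\\
F(\hat x)&\le\Lambda+\tfrac12(\kappa+\beta)\|r\|^2.\label{eq:major}
\end{align}
The lemmas below refer to the normalized form.

\section{Sublinear Convergence with Large Stepsizes}\label{sec:upper}
In this section either order is allowed, $\delta>0$, and $\kappa$ is arbitrary. Put
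\[
\tau=\kappa+\frac{40}{\delta},\quad K=\kappa+\frac{80}{\delta},\quad t_0=K+K\log\frac{K}{\delta}.
\]

\subsection{Phase 1: The Transient}
Our first Lyapunov function is
\[
V_k=\Lambda_k+\tau\|r^k\|^2 .
\]
Up to a multiple of the squared residual, it is the TOS envelope of \cite{ly}. The weight $\tau$ makes it decrease for every $\kappa$. The leading coefficient of $\tau$ matters, because it determines the length of the transient.

\begin{lem}\label{lem:V}
For all $k$, we have $F(\hat x^k)\le V_k\le\|r^k\|+\tau\|r^k\|^2$ and
\[
V_k-V_{k+1}\ge\frac{\lambda\tau}{K}\|r^k\|^2 .
\]
\end{lem}

\begin{thm}\label{thm:transient}
Let $\delta>0$. If $t\ge K$, then
\begin{equation}\label{eq:transient}
\alpha\cE_k\le\max\Big\{\frac4K,\ \frac{30}{\delta}e^{-t/K}\Big\}.
\end{equation}
If $t\ge t_0+4K$, then
\begin{equation}\label{eq:res}
\|x_A^k-x_B^k\|\le\frac{8\|z^0-z^\star\|}{t-t_0}.
\end{equation}
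\end{thm}
\begin{proof}
See Appendix~\ref{app:V} for the lemma and Appendix~\ref{app:transient} for the theorem.
\end{proof}

\subsection{Phase 2: The Sharp Constant}
Under optimal tuning, $t_0$ can be almost all of $t$. We must therefore also count the progress made during the transient, while the residual is still large.

Write $F=\chi+\varphi$, where $\varphi$ is $\ell$-smooth. We take $(\chi,\varphi,\ell)=(g,f+h,\kappa+\beta)$ in the standard order and $(f+h,g,\kappa)$ in the swapped order. For $s>0$, our second Lyapunov function is
\[
\Phi_s(z)=\min_u\max_v\Big\{\chi(u)+\ip uv-\varphi^*(v)+\frac{\|z-u\pm v\|^2}{2(s+\ell)}\Big\}.
\]
Here $u\in\operatorname{dom}\chi$, $v\in\operatorname{dom}\varphi^*$, and the upper sign belongs to the standard order. Letting $s$ shrink along the run is a version of the moving comparison point of \cite{zg,lh}. Adding the maximization over $v$ allows $\kappa$ to be large.

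\begin{lem}\label{lem:Phi}
For every step \eqref{eq:step} and every $s>0$,
\begin{equation}\label{eq:sandwich}
\Lambda-\frac{s+\ell}{2}\|r\|^2\le\Phi_s(z)\le\frac{\|z\|^2}{2s}.
\end{equation}
If $s\ge2K/\delta$ and $0\le\eta\le2\lambda s/(s+K)$, then
\[
\Phi_{s-\eta}(z-\lambda r)\le\Phi_s(z).
\]
\end{lem}

\begin{thm}\label{thm:upper}
If $\delta>0$ and $t\ge t_0+4K$, then
\begin{equation}\label{eq:upper}
\alpha\cE_k\le\frac{1}{4t-2K\log(1+2t/K)}+\frac{192K}{\delta(t-t_0)^2}.
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:Phi} for the lemma and Appendix~\ref{app:upper} for the theorem.
\end{proof}

\section{Lower Bounds for TOS}\label{sec:lower}
The next proposition lists the obstructions to tuning. It does not assume $\delta>0$.

\begin{prop}\label{prop:lower}
Let $\alpha,\lambda>0$, $k\ge1$ and $m=\kappa/(1+\kappa)$. In both orders:
\begin{itemize}
\item[(a)] $\alpha\cB_k\ge1/(4t+4)$.
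\item[(b)] If $\lambda\le3$, $\kappa\ge5$ and $24\le t\le(1+\kappa)^2$, then
\[
\alpha\cB_k\ge2^{-12}\,\frac{\kappa}{t}\,e^{-t/(\kappa-2)}.
\]
\end{itemize}
In the standard order:
\begin{itemize}
\item[(c)] $\cB_k\ge\frac12L_f\min\{1,(1-\lambda m)^{2k}\}$.
\item[(d)] $\cB_k\ge L_h/(8k+2)$, and $\cB_k\ge L_h/2$ if $\lambda\beta\ge2$.
\item[(e)] If $0<\beta\le2$, $\delta<0$ and $\kappa|\delta|\ge2\lambda^2$, then $\cB_k\ge L_h/(2\lambda^2)$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Parts (a) and (d) use the known extremal functions for the proximal point method \cite{thg} and gradient descent \cite{dt}. Part (b) is a weakly damped oscillator built from a rank-one quadratic and a subspace constraint. Such a pair is used for a single step in \cite{lh}, and a pair of lines at an angle depending on the horizon is used in \cite{az}. Part (e) is a cycle of period two; see \cite{gdt} for a computer search for cycles of TOS on inclusion problems.

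The first two examples show that the upper bounds of Section~\ref{sec:upper} have the right constant and the right transition time.

\begin{thm}\label{thm:cutoff}
Fix either order, and fix $\lambda>0$ and $\beta\ge0$ with $\delta>0$. Let $\kappa,k\to\infty$ with $\lambda k/(\kappa\log\kappa)\to\varrho\in(0,\infty]$. Then
\[
4\alpha\lambda k\,\cE_k=
\begin{cases}
1+o(1),&\varrho>1,\\
\kappa^{1-\varrho+o(1)},&\varrho\le1 .
\end{cases}
\]
If instead $\kappa$ is fixed and $k\to\infty$, then $4\alpha\lambda k\,\cE_k\to1$. The same statements hold for $\cB_k$.
\end{thm}
\begin{proof}
As $\kappa\to\infty$, we have $K=\kappa+O(1)$ and $t_0\sim\kappa\log\kappa$. If $\varrho>1$, or if $\kappa$ is fixed, then $K=o(t)$ and $\liminf(t-t_0)/t>0$. Hence \eqref{eq:upper} and Proposition~\ref{prop:lower}(a) both give $(1+o(1))/(4t)$. If $\varrho\le1$, then $t=\kappa^{1+o(1)}$, and \eqref{eq:transient} and Proposition~\ref{prop:lower}(b) both give $\kappa^{-\varrho+o(1)}$.
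\end{proof}

\section{Optimal Parameter Selection}\label{sec:tuning}
We now return to the standard order. For $k\ge2$, define
\[
M=\max\Big\{L_h,\frac{2L_f\log k}{k}\Big\},\qquad
\Theta_k=\frac{(L_h+M)^2}{32Mk}.
\]

\begin{thm}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is a $k_0$ such that, for all $k\ge k_0$, $L_f>0$ and $L_h\ge0$,
\[
(1-\varepsilon)\Theta_k\le\inf_{\alpha,\lambda>0}\cB_k\le\inf_{\alpha,\lambda>0}\cE_k\le(1+\varepsilon)\Theta_k .
\]
With $\omega=(\log k)^{-1/4}$, the upper bound holds for
\begin{equation}\label{eq:params}
\alpha=\frac{4(1-\omega)^2}{L_h+M},\qquad\lambda=\frac{2(1-\omega)M}{L_h+M}.
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
To leading order, the parameters \eqref{eq:params} maximize $\alpha\lambda$ subject to $\lambda+\alpha L_h/2\le2$ and $\alpha L_f\log k\le\lambda k$. The first constraint ensures stability, and the second lets the transient finish. If $L_f\le L_hk/(2\log k)$, the maximum is at $(\alpha,\lambda)=(2/L_h,1)$, and $\Theta_k=L_h/(8k)$ does not involve $L_f$. If $L_h=0$, then $\Theta_k=L_f\log k/(16k^2)$. Every certificate of the form \eqref{eq:wang} exceeds the optimum by a factor of at least $4-o(1)$, and by at least $(8-o(1))k/\log k$ when $L_h=0$.
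\end{remark}

\begin{remark}
As in \cite{wang,lh}, distance is measured to $z^\star$, which in general depends on $\alpha$. All our examples have $z^\star=x^\star$, so the lower bounds also hold with $\|z^0-x^\star\|$ in its place.
\end{remark}

Selecting the best iterate does not remove the logarithm, but averaging does. This follows from the usual ergodic gap argument \cite{pg,cp} if one keeps the strong convexity of $f^*$.

\begin{prop}\label{prop:avg}
Let $\lambda=1$, $\alpha=(L_h+4L_f/k)^{-1}$ and $\bar x=\frac1k\sum_{i<k}x_B^i$. Then
\[
F(\bar x)-F^\star\le\Big(\frac{L_h}{k}+\frac{4L_f}{k^2}\Big)\|z^0-z^\star\|^2 .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

\section{Numerical Example}\label{sec:num}
The oscillator of Proposition~\ref{prop:lower}(b) can be evaluated in closed form. By \eqref{eq:osc}, for $\lambda=1$ its error divided by $R^2/(4\alpha k)$ is
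\[
(1+\kappa)\Big(1-\frac1{1+\kappa}-\frac1k\Big)^k .
\]
For $k=10^6$ this formula gives the following rounded values.
\begin{center}
\begin{tabular}{c|ccc}
$1+\kappa$&$5\cdot10^4$&$10^5$&$2\cdot10^5$\\\hline
ratio&$3.8\cdot10^{-5}$&$1.7$&$5.0\cdot10^2$
\end{tabular}
\end{center}
Thus a fourfold increase in the stepsize takes the oscillation from negligible to dominant.

\section{Conclusion}\label{sec:conc}
For convex problems with two smooth terms, we found the optimal worst-case objective error of constant-parameter TOS up to a factor $1+o(1)$, uniformly in the smoothness constants. We also located the time at which the rate $R^2/(4\alpha\lambda k)$ sets in. The sharp constants are asymptotic, and our error term decays only as a power of $\log k$. Exact values at finite horizons, and parameters that vary during the run, are not covered.

\appendices
\section{}
All computations with iterates use the normalized form. When $\delta>0$, we have $\lambda,\delta<2$, $\beta<4$, $\kappa+20\le\tau\le K\le2\tau$ and $t_0\ge K$.

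\subsection{Proof of Lemma~\ref{lem:V}}\label{app:V}
Take two solutions of \eqref{eq:step}. Let $Z,X,D,A,B,C$ be the differences of $z,x,r,a,b,c$, so that $Z=X+B$ and $D=A+B+C$. Put
\[
S_f=\ip{A}{X-D},\quad S_g=\ip BX,\quad q=C-\tfrac\beta2D,
\]
and $S=S_f+S_g$. By monotonicity, $S_f,S_g\ge0$. Expanding gives
\[
\ip DZ=S+\ip CX+\|D\|^2-\ip DC .
\]
By \eqref{eq:coco} for $h$, the right side is at least $S+(1-\beta/4)\|D\|^2+\|q\|^2/\beta$. Since $\beta\delta\le\beta(2-\beta/2)\le2$, we obtain
\begin{equation}\label{eq:two}
2\ip DZ-\lambda\|D\|^2\ge2S+\delta(\|D\|^2+\|q\|^2).
\end{equation}

Comparing step $k$ with the fixed point gives $\|z^k\|^2-\|z^{k+1}\|^2\ge\lambda\delta\|r^k\|^2$. From now on, take step $k+1$ minus step $k$, and write $r=r^k$ and $N=\|r^k\|^2-\|r^{k+1}\|^2$. Then $Z=-\lambda r$, and \eqref{eq:two} reads
\begin{equation}\label{eq:N}
\lambda N\ge2S+\delta(\|D\|^2+\|q\|^2).
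\end{equation}
We recover the familiar facts that $\|z^k\|\le1$, that $\|r^k\|$ is nonincreasing, and that
\begin{equation}\label{eq:basic}
\|r^k\|^2\le\frac1{\lambda\delta(k+1)}.
\end{equation}
Since $\prox_g$ is nonexpansive and fixes $0$, we have $\|x^k\|\le1$. So \eqref{eq:minor} at $u=0$ gives $\Lambda_k\le\|r^k\|$. Together with \eqref{eq:major}, this proves both bounds on $V_k$.

For the decrease, the subgradient inequalities at step $k+1$ give
\[
\Lambda_k-\Lambda_{k+1}\ge-\ip{r+D}{X}-\ip rA .
\]
Let $P=C-D$, so that $A=-B-P$ and $\|P\|\le\|q\|+\|D\|$. From $X+B=-\lambda r$ we get
\[
\lambda^2\|r\|^2=\|X\|^2+\|B\|^2+2S_g .
\]
Hence $\|X\|,\|B\|\le\lambda\|r\|$, and
\begin{align*}
\lambda(\Lambda_k-\Lambda_{k+1})\ge{}&\lambda^2\|r\|^2-2\|B\|^2-2S_g\\
&+\lambda\ip rP-\lambda\ip DX .
\end{align*}
In both orders,
\[
\|B\|^2\le\kappa S+2\lambda\|r\|\|P\| .
\]
Indeed, in the swapped order \eqref{eq:coco} gives $\|B\|^2\le\kappa S_g$. In the standard order it gives $\|A\|^2\le\kappa S_f$, and $\|B\|^2\le\|A\|^2+2\|B\|\|P\|$. Using $\lambda<2$, we find
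\begin{align*}
\lambda(\Lambda_k-\Lambda_{k+1})\ge{}&\lambda^2\|r\|^2-2(\kappa+1)S\\
&-\lambda\|r\|(5\|q\|+7\|D\|).
\end{align*}
Let $\gamma=20/(\delta\tau)\le1/2$. Since $(5^2+7^2)/(4\gamma)\le\delta\tau$, the last product is at most $\gamma\lambda^2\|r\|^2+\delta\tau(\|q\|^2+\|D\|^2)$. Now \eqref{eq:N} and $\tau\ge\kappa+1$ yield
\[
\Lambda_k-\Lambda_{k+1}\ge(1-\gamma)\lambda\|r\|^2-\tau N .
\]
Finally, $1-\gamma\ge1/(1+2\gamma)=\tau/K$. \qed

\subsection{Proof of Theorem~\ref{thm:transient}}\label{app:transient}
The sequence $V_i$ is nonnegative and nonincreasing. If $V_k=0$, Lemma~\ref{lem:V} gives $F(\hat x^k)=0$ and $r^k=0$. Otherwise, define a positive nondecreasing sequence by
\[
\tau V_i=\xi_i^{-1}+\xi_i^{-2},\qquad i\le k .
\]
The upper bound on $V_i$ gives $\tau\|r^i\|\ge1/\xi_i$. Let $\Gamma(\xi)=\xi+2\log\xi$. For $i<k$,
\begin{align*}
\frac{\Gamma(\xi_{i+1})-\Gamma(\xi_i)}{\xi_i^2}
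&\ge\int_{\xi_i}^{\xi_{i+1}}\frac{\Gamma'(\xi)}{\xi^2}\,d\xi\\
&=\tau(V_i-V_{i+1})\ge\frac{\lambda}{K\xi_i^2}.
\end{align*}
So $\Gamma(\xi_i)$ grows by at least $\lambda/K$ per step. At $j=\lfloor K/\lambda\rfloor$, \eqref{eq:basic} gives $\xi_j^2\ge\delta K/\tau^2\ge\delta/K$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma(\xi_i)\ge(\lambda i-t_0)/K\qquad(j\le i\le k).
\end{equation}
If $\xi_k\ge1$, then $V_k\le2/\tau\le4/K$. If $\xi_k<1$, then \eqref{eq:Gamma} gives $\xi_k^{-2}\le e^2(K/\delta)e^{-t/K}$, so
\[
V_k\le2\xi_k^{-2}/\tau\le4e^2e^{-t/K}/\delta .
\]
This proves \eqref{eq:transient}.

Now suppose $T=t-t_0\ge4K$. Let $i\le k$ be the first index with $\lambda i\ge t_0+T/2$. Since $\Gamma(\xi)\le2\xi$, we have $\xi_i\ge T/(4K)\ge1$, and thus $V_i\le8K/(\tau T)$. Also $\lambda(k-i+1)\ge T/2$. Summing Lemma~\ref{lem:V} from $i$ to $k$ and using monotonicity of the residual gives
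\[
\frac{\tau T}{2K}\|r^k\|^2\le\frac{8K}{\tau T}.
\]
As $K\le2\tau$, this proves \eqref{eq:res}. \qed

\subsection{Proof of Lemma~\ref{lem:Phi}}\label{app:Phi}
Let $\sigma=s+\ell$. The function in the definition of $\Phi_s$ is closed and strongly convex in $u$. It is closed and strongly concave in $v$ because $\sigma>\ell$, and the coupling is bilinear. Its saddle operator is thus maximal and strongly monotone, so there is a saddle point $(u,v)$. With $p=(z-u\pm v)/\sigma$, the optimality conditions are
\begin{equation}\label{eq:kkt}
p-v\in\partial\chi(u),\qquad v=\nabla\varphi(u\pm p).
\end{equation}
We will use the elementary inequality
\begin{equation}\label{eq:cs}
\frac{\|y+y'\|^2}{s+\ell}\le\frac{\|y\|^2}{s}+\frac{\|y'\|^2}{\ell}\qquad(s,\ell>0).
\end{equation}

\emph{Step 1: the bounds \eqref{eq:sandwich}.}
For the upper bound, set the minimizing variable to $0$ and use $\varphi^*\ge\|\cdot\|^2/(2\ell)$ and \eqref{eq:cs}.

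For the lower bound in the standard order, set the maximizing variable to $a+c$. We have $\varphi^*(a+c)\le f^*(a)+h^*(c)$ and $z+a+c=x+r$. Hence
\begin{align*}
\Phi_s(z)&\ge\min_y\Big\{\Lambda+\ip r{y-x}+\frac{\|x+r-y\|^2}{2\sigma}\Big\}\\
&=\Lambda+(1-\sigma/2)\|r\|^2 .
\end{align*}
In the swapped order, set it to $b$. Since $z-b=x$, the same calculation gives $\Lambda-\sigma\|r\|^2/2$.

\emph{Step 2: comparing $p$ with $r$.}
We claim that
\begin{equation}\label{eq:key}
(s+\kappa+1)\ip pr\ge s\|p\|^2+(1-\beta/4)\|r\|^2 .
\end{equation}
Put $X=x-u$. In the standard order, let
\[
A=a-\nabla f(u+p),\quad C=c-\nabla h(u+p),
\]
and $B=b-(p-v)$. Then $A+B+C=r-p$ and $X=\sigma p-r+A+C$. By \eqref{eq:kkt}, monotonicity and \eqref{eq:coco},
\begin{align*}
&\|A\|^2/\kappa+\|C\|^2/\beta\\
&\quad\le\ip A{X-r-p}+\ip BX+\ip C{X-p}\\
&\quad=\ip{r-p}{\sigma p-r}-2\ip Ap+\ip C{r-2p}.
\end{align*}
Completing the squares in $A$ and $C$ gives
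\[
\ip{r-p}{\sigma p-r}+\kappa\|p\|^2+\tfrac\beta4\|r-2p\|^2\ge0 .
\]
This is \eqref{eq:key}, since $\sigma=s+\kappa+\beta$.

In the swapped order, let $B=b-v$, $C=c-\nabla h(u)$ and $A=a-(p-v-\nabla h(u))$. Then $A+B+C=r-p$ and $X=\sigma p-B$, so
\begin{align*}
&\|B\|^2/\kappa+\|C\|^2/\beta\\
&\quad\le\ip A{X-r}+\ip B{X+p}+\ip CX\\
&\quad=\ip{r-p}{\sigma p-r}+2\ip Bp+\ip Cr .
\end{align*}
Thus $\ip{r-p}{\sigma p-r}+\kappa\|p\|^2+\frac\beta4\|r\|^2\ge0$. This is again \eqref{eq:key}, now with $\sigma=s+\kappa$.

\emph{Step 3: the decrease.}
Let $s'=s-\eta$, which is positive since $s\ge K>4>\eta$. Put $\sigma'=s'+\ell$ and $\mu=\eta p-\lambda r$. In $\Phi_{s'}(z-\lambda r)$, keep the same $u$ and write the maximizing variable as $v\pm\zeta$. The vector in the squared norm becomes $\sigma'p+\mu+\zeta$. Since $u\pm p\in\partial\varphi^*(v)$, strong convexity bounds $\Phi_{s'}(z-\lambda r)-\Phi_s(z)$ by
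\[
\max_\zeta\Big\{\frac{\|\sigma'p+\mu+\zeta\|^2}{2\sigma'}-\ip p\zeta-\frac{\|\zeta\|^2}{2\ell}\Big\}-\frac\sigma2\|p\|^2 .
\]
Expand the square and apply \eqref{eq:cs} to $\mu+\zeta$. The result is at most
\begin{align*}
&-\frac\eta2\|p\|^2+\ip p\mu+\frac{\|\mu\|^2}{2s'}\\
&\qquad=\frac{s}{s'}\Big(\frac\eta2\|p\|^2-\lambda\ip pr+\frac{\lambda^2}{2s}\|r\|^2\Big).
\end{align*}
By \eqref{eq:key}, $K\ge\kappa+1$ and $1-\beta/4=(\lambda+\delta)/2$,
\[
\lambda\ip pr\ge\frac{\lambda s}{s+K}\|p\|^2+\frac{\lambda(\lambda+\delta)}{2(s+K)}\|r\|^2 .
\]
The first coefficient is at least $\eta/2$. The second is at least $\lambda^2/(2s)$ because $\delta s\ge\lambda K$. Hence the difference is nonpositive. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $s_k=2K/\delta\ge K$, and define $s_0>\dots>s_k$ by
\[
s_j+K\log s_j=s_k+K\log s_k+2\lambda(k-j).
\]
For $\eta=s_j-s_{j+1}$, we have $2\lambda\ge\eta(1+K/s_j)$. So Lemma~\ref{lem:Phi} applies at each step and gives $\Phi_{s_k}(z^k)\le1/(2s_0)$. Since $s_0\le s_k+2t$,
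\[
s_0=s_k+2t-K\log(s_0/s_k)\ge2t-K\log(1+2t/K),
\]
and the last expression is positive. By \eqref{eq:major}, \eqref{eq:sandwich} and $\ell\le\kappa+\beta\le K$,
\[
F(\hat x^k)\le\Phi_{s_k}(z^k)+\frac{3K}{\delta}\|r^k\|^2 .
\]
Inserting \eqref{eq:res} proves \eqref{eq:upper}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
We give instances for stepsize one; dividing the functions by $\alpha$ gives instances for stepsize $\alpha$. Functions that are not specified are zero, and the scalar examples start at $z^0=1$.

(a) Let the nonsmooth term be $\eta|\cdot|$ with $\eta=1/(2t+2)$. For $i\le k$, we have $\hat x^i=1-(\lambda i+1)\eta\ge1/2$, so $F(\hat x^i)\ge\eta/2$.

(b) Work in $\mathbb{C}^2\cong\mathbb{R}^4$. Choose a real unit vector $n$ with $mn_1^2=1/t$. Let the smooth proximal term be $\frac\kappa2|n^Tx|^2$, and let the nonsmooth term be the indicator of $\{x_2=0\}$. Their reflected proximal maps are $H=I-2mnn^T$ and $J=\operatorname{diag}(1,-1)$. In the standard order, $r=Gz$ with
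\[
G=\tfrac12(I-HJ)=\begin{bmatrix}mn_1^2&-mn_1n_2\\mn_1n_2&1-mn_2^2\end{bmatrix}.
\]
We have $\det G=1/t$ and $0<\operatorname{tr}G=\frac1{1+\kappa}+\frac2t<2/\sqrt t$. So $G$ has a nonreal eigenvalue $\nu$. Let $z^0$ be a unit eigenvector for $\nu$. Since $JG$ is real symmetric, $\nu\,(z^0)^*Jz^0$ is real, which forces $|z^0_1|^2=|z^0_2|^2=1/2$. As $z^i=(1-\lambda\nu)^iz^0$ and $\hat x^i=(z_1^i,0)$,
\begin{equation}\label{eq:osc}
F(\hat x^i)=\frac{1+\kappa}{4t}\Big(1-\frac\lambda{1+\kappa}-\frac{\lambda(2-\lambda)}{t}\Big)^i .
\end{equation}
The hypotheses give $k\ge8$ and $\gamma:=\lambda/(1+\kappa)\le1/2$. The base in \eqref{eq:osc} is at least $1-\gamma-2/k\ge(1-\gamma)(1-4/k)$. Moreover, $(1-4/k)^k\ge2^{-8}$ and
\[
(1-\gamma)^k\ge e^{-k\gamma/(1-\gamma)}\ge e^{-t/(\kappa-2)} .
\]
This proves (b) in the standard order with constant $2^{-10}$.

In the swapped order, $y^i=Hz^i$ satisfies $y^{i+1}=(I-\lambda G)y^i$, and $\hat x^i=(y_1^i,0)$. Take $y^0$ to be the eigenvector above. Then \eqref{eq:osc} still holds, and $\|z^0\|\le(\kappa+1)/(\kappa-1)<2$.

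(c) For $f(x)=\kappa x^2/2$, we have $\hat x^i=(1-\lambda m)^i$.

(d) Assume $\beta>0$. If $\lambda\beta\ge2$, then $h(x)=\beta x^2/2$ gives $|\hat x^i|\ge1$. Otherwise, put $\eta=\beta/(2\beta t+1)$. Let $h(x)$ equal $\beta x^2/2$ for $|x|\le\eta/\beta$ and $\eta|x|-\eta^2/(2\beta)$ elsewhere. For $i\le k$, we have $\hat x^i=1-\lambda i\eta\ge\eta/\beta$ and $h(\hat x^i)\ge\eta/2\ge\beta/(8k+2)$.

(e) The hypotheses imply $\lambda>1$. Choose a unit vector $z\in\mathbb{R}^2$ with $z_1^2=1/\lambda$, and put
\[
x=(z_1,0),\quad w=x-\frac2\lambda z,\quad a=x+\Big(\frac{2-\beta}{\lambda}-1\Big)z .
\]
Then $\|a\|\le2$ and $\ip aw=2|\delta|/\lambda^2>0$. Let $g$ be the indicator of the first axis, and let
\[
h(u)=\frac\beta2\ip zu^2,\qquad f(u)=\frac{\ip au^2}{2\ip aw}.
\]
The smoothness constant of $f$ is at most $2\lambda^2/|\delta|\le\kappa$. Equations \eqref{eq:step} hold with $b=z-x$, $c=\beta z/\lambda$ and $r=2z/\lambda$. The iteration is linear, so starting at $z$ gives $z^i=(-1)^iz$. Hence $F(\hat x^i)\ge h(x)=\beta/(2\lambda^2)$. \qed

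\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Upper bound.}
Use \eqref{eq:params}, with $k$ larger than a sufficiently large absolute constant. Then $1/2\le\lambda\le2$, $\delta\ge2\omega$ and $\kappa\le(1-\omega)t/\log k$. It follows that
\[
K\le(1-\omega/2)\frac{t}{\log k}\le\omega^4t,\qquad\frac{eK}{\delta}\le k .
\]
Thus $t_0\le K\log k$ and $t-t_0\ge\omega t/2\ge4K$. Theorem~\ref{thm:upper} and $\log(1+y)\le\sqrt y$ give
\[
\alpha\cE_k\le\frac1{(4-3\omega^2)t}+\frac{384\omega}{t}.
\]
Since $1/(4\alpha t)=\Theta_k/(1-\omega)^3$, we get $\cE_k\le(1+O(\omega))\Theta_k$ with an absolute implied constant.

\emph{Lower bound.}
Suppose it fails for some $\varepsilon$. Then there is a sequence of tuples $(k,L_f,L_h,\alpha,\lambda)$ with $k\to\infty$ and $\cB_k<(1-\varepsilon)\Theta_k$. Dividing $F$ by $M$ and multiplying $\alpha$ by $M$, we may assume $M=1$. Thus $L_h\le1$ and
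\begin{equation}\label{eq:contra}
\cB_k<(1-\varepsilon)\frac{(1+L_h)^2}{32k}\le\frac{1-\varepsilon}{8k}.
\end{equation}
We apply the parts of Proposition~\ref{prop:lower} in turn. Part (d) excludes $L_h=1$ for large $k$, so $L_f=k/(2\log k)$.

Part (c) forces $(1-\lambda m)^{2k}\to0$. Hence $\lambda m<2$ eventually. Also $t\to\infty$, because $(1-tm/k)^{2k}$ stays away from zero along any subsequence with bounded $t$. Part (a) and \eqref{eq:contra} now give
\begin{equation}\label{eq:product}
\alpha\lambda\ge\frac{8-o(1)}{(1-\varepsilon)(1+L_h)^2}.
\end{equation}
In particular, $2(1+\kappa)>\lambda\kappa\ge L_f$ for large $k$. Therefore $\kappa\to\infty$, $\lambda<2+2/\kappa$, and $t\le3k\le(1+\kappa)^2$. So part (b) applies and yields
\[
\frac1{8k}\ge\frac{2^{-12}}{6\log k}\,e^{-t/(\kappa-2)} .
\]
It follows that $t/\kappa\ge(1-o(1))\log k$. Since $t/\kappa=(2\lambda/\alpha)\log k$, we get $\alpha\le(2+o(1))\lambda$.

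The triples $(\alpha,\lambda,L_h)$ are thus bounded. Pass to a subsequence with limit $(\bar\alpha,\bar\lambda,\bar L)$, and let $\bar\beta=\bar\alpha\bar L$. Then $\bar\alpha\le2\bar\lambda\le4$, and \eqref{eq:product} gives
\begin{equation}\label{eq:limit}
\bar\alpha\bar\lambda>8/(1+\bar L)^2\ge2 .
\end{equation}
In particular, $\bar\lambda>1$.

We claim that $\bar\lambda+\bar\beta/2\le2$. If not, then $\bar\beta>0$, and so $\bar L>0$. As $\cB_k\to0$, part (d) gives $\bar\beta\le2/\bar\lambda<2$. Moreover, $\delta$ has a negative limit and $\kappa\to\infty$. So part (e) applies for large $k$, which contradicts $\cB_k\to0$.

Finally, let $\rho=\bar\alpha/(2\bar\lambda)\le1$. The claim says that $\bar\lambda\le2/(1+\rho\bar L)$. Hence
\[
\bar\alpha\bar\lambda=2\rho\bar\lambda^2\le\frac{8\rho}{(1+\rho\bar L)^2}\le\frac8{(1+\bar L)^2},
\]
because the middle fraction is nondecreasing in $\rho\in[0,1]$ when $\bar L\le1$. This contradicts \eqref{eq:limit}. \qed

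\subsection{Proof of Proposition~\ref{prop:avg}}\label{app:avg}
Here $\beta\le1$ and $\kappa\le k/4$. In each step, $g(x)\le\ip bx$ and $h(x)\le\ip cx-\|c\|^2/(2\beta)$. For any $v$, strong convexity of $f^*$ and $f^*(a)\ge\|a\|^2/(2\kappa)$ give
\[
f^*(v)\ge\ip w{v-a}+\|v\|^2/(4\kappa).
\]
Combine these inequalities and use $x-a=z-r+c$:
\begin{align*}
&g(x)+h(x)+\ip vx-f^*(v)+\|v\|^2/(4\kappa)\\
&\quad\le\ip r{z+v}-\|r\|^2+\ip rc-\|c\|^2/(2\beta)\\
&\quad\le\tfrac12\|z+v\|^2-\tfrac12\|z-r+v\|^2 .
\end{align*}
Average over the first $k$ steps, apply Jensen's inequality, and take the supremum over $v$. By \eqref{eq:cs},
\[
F(\bar x)\le\sup_v\Big\{\frac{\|z^0+v\|^2}{2k}-\frac{\|v\|^2}{4\kappa}\Big\}\le\frac1{2(k-2\kappa)}\le\frac1k .
\]
Undoing the normalization multiplies this bound by $R^2/\alpha$. \qed

\end{document}
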